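# Efficient Online Maximization of the True AUC Under an Unknown Monotone Link

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online methods for maximizing the area under the ROC curve (AUC) usually minimize a convex surrogate, and their regret bounds do not imply a nearly optimal ranking. We show that the surrogate can be avoided when the probability of a positive label is an unknown nondecreasing function, the link, of an unknown linear or kernel score. The instances may be chosen by an adaptive adversary. Our algorithm, score-localized online ranking (SLOR), compares an instance only with instances that received neighboring scores. For $T$ instances with $d$ integer features of $b$ bits and a linear score, it uses $O(d^2\ln^2T)$ real arithmetic operations per trial. With high probability, the AUC of its issued scores is at most $\tilde O(d^3b^2/\sqrt{T_+})$ below that of the best linear scorer in hindsight, where $T_+$ is the size of the positive (minority) class. No margin and no continuity of the link are assumed. For an $L$-Lipschitz link and a linear score on the unit ball, the excess cost at every decision threshold $\tau$ is $\tilde O(d\sqrt{\tau T}+d^2)$. Here $L$ enters only through logarithms, and the factor $\sqrt{\tau T}$ is unavoidable. For general kernels, a log-determinant replaces the dimension.**

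***Index Terms*—AUC maximization, imbalanced data, kernel, online learning, single-index model.**

## I. Introduction

A system that screens transactions or network events must score each item before its label is known, and it is judged by whether the rare positive items end up near the top. Such streams have three awkward features.

1) *Rare positives:* An error that is small relative to the length of the stream can still exceed the whole minority class.
2) *Uncontrolled inputs:* The instances may drift or react to earlier predictions.
3) *Unknown noise:* Even when a simple score orders the instances correctly, the risk may depend on that score through plateaus and jumps.

Online AUC maximization addresses the first two features with pairwise convex losses [11], [31]. The kernel method KOIL of Hu *et al.* [17] localizes such a loss by comparing each new instance with its nearest stored neighbors of the opposite class. Its regret bound concerns this localized surrogate, and its authors ask for surrogates that follow the AUC more accurately.

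We study the underlying question: can an efficient online learner that makes local comparisons approach the optimal AUC itself? We assume that the model class contains an optimal ranking, in the sense that $\Pr(y=1\mid x)=u(f^*(x))$ for some nondecreasing $u$.

Three obstacles remain. First, the AUC is not concave in the scorer. Second, the efficient distribution-free methods known to us for an unknown link pay polynomially for its Lipschitz constant [18], [21]–[23], and on $b$-bit inputs this constant can be exponential in $b$. Third, the classical remedy for small margins removes outliers from a sample available in advance [2], which an adaptive stream does not provide.

We overcome these obstacles by measuring locality in the issued score. The contributions are as follows.

1) For an $L$-Lipschitz link, we bound the excess cost at all thresholds simultaneously (Theorem 1). The dependence on $L$ is polylogarithmic for linear kernels, and for Gaussian kernels on a bounded domain of fixed dimension.
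2) We convert this into a bound on the realized AUC that decreases as $T_+^{-1/2}$ and depends only logarithmically on the size of the majority class for those kernels (Theorem 2).
3) For linear scores on $b$-bit inputs, we allow every nondecreasing link (Corollary 1). For independent and identically distributed (i.i.d.) data, we also extract a single linear scorer with nearly optimal AUC (Corollary 2).
4) We show that choosing among $Q$ kernels, one of which satisfies the model, adds only $\ln Q$ to the complexity parameter (Theorem 3).

To our knowledge, SLOR is the first algorithm with a polynomial operation count and vanishing regret for arbitrary monotone links and adversarial instances.

## II. Related Work

Four lines of work are relevant: online AUC maximization, single-index models, noisy halfspaces, and calibrated forecasting.

Online AUC methods bound the regret of a pairwise surrogate by using buffers or moment statistics [11], [17], [24], [31]. The pairwise hinge loss is inconsistent for the AUC [12]. Consistency results for other losses minimize over all measurable scorers. Within a linear class, convex losses can fail under simple label noise, as shown for classification in [25].

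Maximizing rank correlation under a monotone link goes back to Han [14]. Kalai [22] gave an efficient learner based on the correlation between a linear score and a monotone function of it, which is also our starting point. The Isotron and its successors [18], [21], [23] are the closest algorithms. These works treat i.i.d. samples and depend polynomially on the Lipschitz constant. Several of their bounds are dimension-free, and ours do not replace those when $L$ is small.

Halfspaces with random classification noise correspond to a link with one jump. They can be learned from i.i.d. data in time polynomial in the bit length [2], [5]. Under the more general Massart noise, efficient learners reach the upper bound on the noise rate [7], and an online version assumes a margin [9]. Reaching the optimal error under Massart noise is hard under cryptographic assumptions [8].

Our prediction rule is a form of defensive forecasting [29], with balancing between adjacent levels as in [10] and [20]. One regression learner per level appears in [13] and [27], and about $\sqrt T$ levels are used to control all thresholds in [19]. Near-optimal online omniprediction is known for finite classes [28], but enumerating the halfspaces on a grid takes exponential time. We also use the online Newton step [15], its projection onto a data-dependent slab [26], and its application to betting [6]. Leverage weights and layers come from linear bandits [1], [16], [30].

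The new step is to combine these tools into a calibration guarantee whose error is *relative* to the size of the test function (Lemma 3). Monotonicity then turns this guarantee into threshold regret at a price logarithmic in $L$.

## III. SLOR for AUC Maximization

### A. Notations and Problem Definition

Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le1$, and let $\mathcal H_k$ be its Hilbert space. Put $\mathcal H=\mathbb R\oplus\mathcal H_k$ and $\phi(x)=(1,k(x,\cdot))$. For $h\in\mathcal H$, write $h(x)=\langle h,\phi(x)\rangle$. We use $[z]_+=\max\{z,0\}$ and the indicator $\mathbb I[\cdot]$.

At trial $t=1,\dots,T$, where $T\ge2$, an adversary who sees the past chooses $x_t$. The learner issues $p_t\in[0,1]$ and then observes $y_t\in\{0,1\}$.

*Assumption 1:* There are a fixed $f^*\in\mathcal H_k$ with $\|f^*\|\le1$ and a fixed nondecreasing $L$-Lipschitz function $u:[-1,1]\to[0,1]$ such that
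$$\Pr(y_t=1\mid \text{past},x_t)=\eta_t:=u(f^*(x_t)).$$
The learner knows $T$ and the bound $L\ge1$, but neither $f^*$ nor $u$.

Let $T_+$ and $T_-$ count the positive and negative labels. The AUC of the issued scores is
$$\mathrm{AUC}(p)=\frac1{T_+T_-}\sum_{s:y_s=1}\ \sum_{t:y_t=0}\Big(\mathbb I[p_s>p_t]+\tfrac12\mathbb I[p_s=p_t]\Big).$$
We define $\mathrm{AUC}(f)$ in the same way from the scores $f(x_t)$. For $\tau\in[0,1]$, the *threshold regret* is
$$R(\tau)=\sum_{t=1}^T\Big([\eta_t-\tau]_+\mathbb I[p_t\le\tau]+[\tau-\eta_t]_+\mathbb I[p_t\ge\tau]\Big).\tag{1}$$
Suppose that a false positive costs $\tau$ and a false negative costs $1-\tau$. Then $R(\tau)$ bounds the excess expected cost of thresholding $p_t$ instead of the true probability $\eta_t$.

Set $\alpha=(LT)^{-2}$ and
$$\gamma=\sup_{x_1,\dots,x_T}\ln\det\Big(I+\frac4\alpha\big[1+k(x_s,x_t)\big]_{s,t\le T}\Big).\tag{2}$$
The constant feature alone gives $e^\gamma\ge4L^2T^3$. For the linear kernel on the unit ball of $\mathbb R^d$,
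$$\gamma\le(d+1)\ln(1+8L^2T^3).\tag{3}$$
For a fixed Gaussian kernel on a fixed bounded subset of $\mathbb R^d$, we have $\gamma=O(\ln^{d+1}(2LT))$. Indeed, truncating its Taylor expansion at degree $O(\ln(2LT))$ splits the Gram matrix into a part of rank $O(\ln^d(2LT))$ and a positive semidefinite remainder of trace at most $\alpha$.

### B. Local Comparisons in Score

Consider instances with weights $\mu_t$ that all received scores near $a$, and let $\bar y$ be their weighted label mean. For every $h$,
$$\sum_t\mu_t(y_t-\bar y)h(x_t)=\frac1{\sum_t\mu_t}\sum_{s:y_s=1}\ \sum_{t:y_t=0}\mu_s\mu_t\big(h(x_s)-h(x_t)\big).$$
The left side therefore compares opposite-class neighbors in score without storing the pairs. SLOR keeps such sums small, with $a$ in place of $\bar y$.

Take $h=f^*-v$, where $u(v)=a$. Every term $(\eta_t-a)h(x_t)$ is then nonnegative, so errors cannot cancel. However, a jump in $u$ allows large errors where $|h|$ is tiny, and a few instances with large $|h|$ can hide them. We therefore divide each score level into layers in which no single instance dominates any direction.

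### C. Online AUC Maximization by SLOR

Fix $\delta\in(0,1)$ and any $\Gamma\ge\gamma+\ln(1/\delta)$. Define
$$K=\lceil\sqrt T/\Gamma\rceil,\qquad a_j=(j/K)^2\quad(0\le j\le K),$$
$$m=\lceil\log_2T\rceil,\qquad\lambda_i=2^{i-m}\quad(0\le i\le m).$$
Thus $1/(2T)<\lambda_i\le1$. The pair $(j,i)$ is a *cell*, with level $a_j$ and layer $i$. It stores two operators $A,H$, a vector $\theta$, and a wealth $W$. Below, $\phi$ stands for $\phi(x_t)$.

**Algorithm 1: SLOR**

Initialize each cell $(j,i)$ with $A=(\alpha/\lambda_i)I$, $H=\alpha I$, $\theta=0$, and $W=1$. At each trial $t$:

1. Receive $x_t$. Let $S_j=\text{Probe}(j)$, evaluated only when needed.
2. Choose the score and the shares $q_j$. Shares not mentioned are zero.
   - If $S_0\le0$, set $p_t=0$ and $q_0=1$.
   - Otherwise, if $S_K\ge0$, set $p_t=1$ and $q_K=1$.
   - Otherwise, find by bisection a $j$ with $S_j>0\ge S_{j+1}$. Set $p_t=a_j$, $q_{j+1}=S_j/(S_j-S_{j+1})$, and $q_j=1-q_{j+1}$.
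3. Issue $p_t$, receive $y_t$, and set $r_t=y_t-p_t$.
4. Run UpdateCell on each cell with $q_j\omega>0$.

**Algorithm 2: Probe$(j)$**

1. For $i=0,\dots,m$, compute from the state of cell $(j,i)$
$$\omega=\min\Big\{1,\sqrt{\lambda_i/\langle\phi,A^{-1}\phi\rangle}\Big\},$$
and let $\sigma$ be $\omega\langle\theta,\phi\rangle$ clipped to $[-\frac12,\frac12]$. Stop after the first layer with $\omega=1$.
2. Set $\omega=\sigma=0$ in the layers not visited.
3. Return the sum of $W\sigma$ over the cells of level $j$.

**Algorithm 3: UpdateCell** (with $q=q_j$)

1. $\theta\leftarrow\theta-\big(\langle\theta,\phi\rangle-\sigma/\omega\big)H^{-1}\phi/\langle\phi,H^{-1}\phi\rangle$.
2. $W\leftarrow W(1+q\sigma r_t)$, and $g=q\omega r_t\phi/(1+q\sigma r_t)$.
3. $H\leftarrow H+g\otimes g$, and then $\theta\leftarrow\theta+3H^{-1}g$.
4. $A\leftarrow A+q\omega^2\phi\otimes\phi$.

Each cell bets on the residual $r_t$, and the score is chosen so that the total wealth cannot increase.

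We count exact real operations, including square roots. With $d$ explicit features, rank-one inverse updates give $O(d^2\ln^2T)$ operations per trial and $O(Kd^2\ln T)$ stored numbers. With a general kernel, the computation takes place in the span of the observed features and is polynomial in $T$.

## IV. Regret Analysis

Assumption 1 holds throughout this section. When a cell is fixed, we write $a,\lambda$ for its parameters, $q_t$ for the share of its level at trial $t$, and $\omega_t$ for its weight. Put
$$\mu_t=q_t\omega_t,\qquad N(h)=\sum_t\mu_t|h(x_t)|,\qquad M(h)=\max_{t:\mu_t>0}\omega_t|h(x_t)|,$$
where an empty maximum is zero. The first two lemmas hold for every label sequence.

*Lemma 1:* Every cell satisfies $\sum_t\mu_t\le\min\{T,4\gamma/\lambda\}$ and
$$M(h)\le\lambda N(h)+\sqrt\alpha\,\|h\|\qquad\text{for all }h\in\mathcal H.\tag{4}$$
At each level, the trials for which no layer has $\omega_t=1$ have total share at most $2\gamma$.

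*Lemma 2:* For every cell and every $h$ with $M(h)\le1/2$,
$$\sum_t\ln\big(1+\mu_th(x_t)r_t\big)\le\tfrac52\gamma+\tfrac16\alpha\|h\|^2.$$

Extend $u$ continuously to $\mathbb R$ with slope 1 outside $[-1,1]$, and let $v(z)=\min\{s:u(s)\ge z\}$. Then
$$s\ge v(z)\iff u(s)\ge z,\qquad v(z')-v(z)\ge(z'-z)/L\quad(z'\ge z).\tag{5}$$
Moreover, $|v|\le2$ on $[0,1]$ and $|v|\le6$ on $[-4,5]$. Set $B=5\Gamma$, and for each cell define
$$\kappa=6\max\{\sqrt{B\lambda},1/K\},\qquad\varepsilon=\kappa(\sqrt a+\kappa).$$

*Lemma 3:* With probability at least $1-\delta$, every cell and each $h\in\{1,-1,f^*-v(a)\}$ satisfy
$$\sum_t\mu_t(\eta_t-a)h(x_t)\le\sum_t\mu_t\Big(\varepsilon+\frac{|\eta_t-a|}4\Big)|h(x_t)|+\frac{6\varepsilon}L.\tag{6}$$

Apart from its last term, (6) is unchanged when $h$ is rescaled. This is what removes the polynomial dependence on $L$. For a threshold $\tau\in[0,1]$, define
$$\ell_t(a,\tau)=[\eta_t-\tau]_+\mathbb I[a\le\tau]+[\tau-\eta_t]_+\mathbb I[a\ge\tau],$$
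$$\Delta=v(a+2\varepsilon)-v(a-2\varepsilon),\qquad\psi=\min\Big\{1,\frac\Delta{|v(\tau)-v(a)|}\Big\},\qquad\chi=\min\Big\{1,\frac\tau a\Big\}.$$
A minimum with a zero denominator equals 1.

*Lemma 4:* On the event of Lemma 3, every cell and every $\tau\in[0,1]$ satisfy
$$\sum_t\mu_t\ell_t(a,\tau)\le30Z\chi\psi,\qquad\text{where }Z=144B^2\Big(\frac{\sqrt a}\kappa+1\Big).$$

Lemmas 1–4 are proved in Appendixes A–D. We can now state the main bound. Let $\Lambda=\ln(2T)\ln(2LT)$.

***Theorem 1:*** There is a universal constant $C_1$ such that, under Assumption 1, with probability at least $1-\delta$,
$$R(\tau)\le C_1\Lambda\big(\Gamma\sqrt{\tau T}+\Gamma^2\big)\qquad\text{for all }\tau\in[0,1].\tag{7}$$

To pass to rankings, sort the trials by decreasing score. Let $F_p(n)$ be the number of positives among the first $n$, interpolated linearly across each group of tied scores. Define $F_f$ likewise.

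***Theorem 2:*** Fix in advance a nonempty finite family $\mathcal C$ of subsets of $\mathcal X$. Let $D=C_2(\Lambda\Gamma+\sqrt{\ln|\mathcal C|})$, where $C_2$ is a sufficiently large universal constant. Under Assumption 1, with probability at least $1-2\delta$, every $f:\mathcal X\to\mathbb R$ whose upper level sets $\{f\ge c\}$ belong to $\mathcal C$ satisfies
$$F_f(n)-F_p(n)\le4D\sqrt{TT_+/n}\qquad(0<n\le T).\tag{8}$$
If $1\le T_+\le T_-$, then on the same event
$$\mathrm{AUC}(p)\ge\mathrm{AUC}(f)-\frac{16D}{\sqrt{T_+}}.\tag{9}$$

*Proposition 1:* For every learner and every $\tau\in[1/T,1/2]$, there is a constant link for which $\mathbb E R(\tau)\ge\sqrt{\tau T}/20$.

The proofs are in Appendixes E–G. Three remarks help to interpret the bounds.

1) The competitor $f$ need not belong to $\mathcal H_k$. It may be the true probability $u\circ f^*$ rounded to $O(\ln T)$ bits.
2) With unlimited precision, a learner can attain AUC 1 by placing each score between the earlier negatives and the earlier positives; see [4] on this defect of sequential rank scores. SLOR uses only $K+1$ values, and Theorem 1 compares them with the true probabilities. The family $\mathcal C$ limits the precision of the competitors in the same way.
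3) Any larger $\Gamma$ is admissible, so memory can be traded for accuracy. Prescribing an integer $K\le\sqrt T/(\gamma+\ln(1/\delta))$ and taking $\Gamma=\sqrt T/K$ gives $R(\tau)/T=O(\Lambda/K)$.

## V. Extension to Arbitrary Monotone Links

Because $L$ enters (3) and (7) through logarithms, it may be exponentially large. On inputs of finite precision, this covers every monotone link.

***Corollary 1:*** Let $\mathcal X=\{x\in\mathbb Z^d:\|x\|_\infty\le2^b\}$, where $b\ge1$. Suppose that $\eta_t=u(\langle w^*,x_t\rangle)$ for an arbitrary fixed $w^*\in\mathbb R^d$ and an arbitrary fixed nondecreasing $u:\mathbb R\to[0,1]$. Put $\beta=b+\ln(2dT/\delta)$. With parameters depending only on $d,b,T,\delta$, SLOR has the following guarantee with probability at least $1-2\delta$. If $1\le T_+\le T_-$, then
$$\mathrm{AUC}(p)\ge\max_{w\in\mathbb R^d}\mathrm{AUC}(\langle w,\cdot\rangle)-O\Big(\frac{d^3\beta^2\ln T}{\sqrt{T_+}}\Big).$$
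The bound (7) also holds, with $\Gamma=O(d^2\beta)$ and $\Lambda=O(d\beta\ln T)$.

Taking a link with one jump and $\tau=1/2$ gives $\mathrm{poly}(d,\beta)\sqrt T$ threshold regret for halfspaces with random classification noise, with adversarial instances and no margin assumption.

The issued scores are not linear in $x$. For i.i.d. data, a linear scorer can be recovered from them.

***Corollary 2:*** In the setting of Corollary 1, suppose that the examples are i.i.d. with $\pi=\Pr(y=1)\in(0,1)$, and let $\zeta\in(0,1/2)$. Using $\mathrm{poly}(d,b,1/\zeta,1/\delta)$ examples and operations, one can find $w$ such that, with probability at least $1-3\delta$, the population AUC of $\langle w,\cdot\rangle$ is within $5\zeta/(2\pi(1-\pi))$ of the maximum over all scorers.

Both corollaries are proved in Appendix H.

## VI. SLOR With Multiple Kernels

Given $Q$ kernels, keep a separate array of cells for each, and let $S_j$ be the sum of the $Q$ probes at level $j$. The rest of Algorithm 1 is unchanged.

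***Theorem 3:*** Suppose that Assumption 1 holds for one of the kernels, whose identity is unknown, and let $\gamma$ be its value in (2). If $\Gamma\ge\gamma+\ln(Q/\delta)$, then Theorems 1 and 2 hold for the combined algorithm.

*Proof:* The total wealth still cannot increase, and its initial value is multiplied by $Q$. This adds $\ln Q$ to the bound of Lemma 2 for the cells of the correct kernel. The quantity bounded by $B$ in (11) below remains at most $5\Gamma$. All other steps use only those cells and are unchanged. ∎

## VII. Conclusion

Under a monotone link, comparisons between instances with neighboring scores suffice to approach the optimal AUC on an adversarially chosen sequence of instances. Layers make the calibration error relative, and monotonicity converts relative error into regret at every threshold. For linear scores on finite-precision inputs, neither a margin nor continuity of the link is needed.

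Several limitations remain. The labels must follow a fixed link, and we give no guarantee under misspecification. The general kernel version has no support vector budget. We count exact arithmetic operations and have not analyzed rounding. Finally, the constants and the powers of $d$ and $b$ are not optimized, and the algorithm has not been tested experimentally.

## Appendix A: Proof of Lemma 1

Determinants are taken on the span of the observed features. Each update adds at most $\phi\otimes\phi$ to $A$. By (2), $\ln\det A$ therefore grows by at most $\gamma$ in total.

If $0<\omega_t<1$, then $\omega_t^2\langle\phi,A^{-1}\phi\rangle=\lambda$, so $\det A$ is multiplied by $1+q_t\lambda\ge e^{q_t\lambda/2}$. Such trials have total share at most $2\gamma/\lambda$. They are exactly the trials passed on from this layer.

Hence layer $i\ge1$ receives share at most $2\gamma/\lambda_{i-1}=4\gamma/\lambda_i$, and layer 0 receives at most $T\le1/\lambda_0$. The share passed on from layer $m$ is at most $2\gamma$. The bound $\sum_t\mu_t\le T$ is immediate.

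Let $A_T$ be the final value of $A$. Since $A$ only increases, Cauchy–Schwarz gives $\omega_t|h(x_t)|\le\sqrt{\lambda\langle h,A_Th\rangle}$. Therefore
$$M(h)^2\le\alpha\|h\|^2+\lambda\sum_tq_t\omega_t^2h(x_t)^2\le\alpha\|h\|^2+\lambda M(h)N(h),$$
which implies (4). ∎

## Appendix B: Proof of Lemma 2

All wealths stay positive because $|q\sigma r_t|\le1/2$. At trial $t$, their sum changes by $r_t\sum_jq_jS_j$. This is nonpositive in the two endpoint cases of Algorithm 1 and zero in the remaining case. Thus every cell has
$$W\le(K+1)(m+1)\le4T^2\le e^\gamma.$$

Consider a trial with $\mu_t>0$, and write $\|z\|_H^2=\langle z,Hz\rangle$. Step 1 of UpdateCell is the projection, in this norm, onto the slab $\{\vartheta:\omega_t|\langle\vartheta,\phi\rangle|\le1/2\}$. The slab contains $h$, so this step does not increase $\|\theta-h\|_H$.

After the projection, $\omega_t\langle\theta,\phi\rangle=\sigma$. Put $\xi=\langle h-\theta,g\rangle$. Then
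$$1+\xi=\frac{1+\mu_th(x_t)r_t}{1+q_t\sigma r_t}\in[1/3,3].$$
On this range, $\ln(1+\xi)\le\xi-\xi^2/6$. Indeed, the difference of the two sides vanishes at zero and has derivative $\xi(2-\xi)/(3(1+\xi))$.

If $H',\theta'$ are the values after step 3, then
$$\|\theta'-h\|_{H'}^2=\|\theta-h\|_H^2+\xi^2-6\xi+9\langle g,H'^{-1}g\rangle.$$
Also $\langle g,H'^{-1}g\rangle=1-\det H/\det H'\le\ln(\det H'/\det H)$. Since $g\otimes g\preceq4\phi\otimes\phi$, these terms sum to at most $\gamma$. Telescoping gives
$$\sum_t\ln(1+\mu_th(x_t)r_t)-\ln W\le\tfrac16\alpha\|h\|^2+\tfrac32\gamma,$$
where $W$ is the final wealth. The lemma follows from $\ln W\le\gamma$. ∎

## Appendix C: Proof of Lemma 3

Let $\mathbb E_t$ denote expectation given the past and $x_t$. We have $\mathbb E_tr_t=\eta_t-p_t$ and
$$\mathbb E_tr_t^2=p_t(1-p_t)+(1-2p_t)(\eta_t-p_t)\le V_t:=p_t+|\eta_t-p_t|.$$
Let $z_t\in[-1/2,1/2]$ be determined before $y_t$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
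$$\mathbb E_t(1+z_tr_t)^{-1}\le\exp\big(-z_t(\eta_t-p_t)+2z_t^2V_t\big).$$
Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\delta'$,
$$\sum_t\big(z_t(\eta_t-p_t)-2z_t^2V_t\big)\le\sum_t\ln(1+z_tr_t)+\ln(1/\delta').\tag{10}$$

Fix a cell and one of the three functions $h$. We have $\|h\|\le3$, and we may assume $h\ne0$. Put
$$c=\min\{1/8,\sqrt{B\lambda/a}\},\qquad\hat N=N(h)+\sqrt\alpha\|h\|/\lambda,$$
with $c=1/8$ when $a=0$. Let $\rho$ be the integer power of 2 with $c/2<\rho\lambda\hat N\le c$.

The number $\rho$ is random. However, $\|h\|/(LT)\le\lambda\hat N\le2T\|h\|$, so $\rho$ belongs to a deterministic set of at most $\log_2(8LT^2)\le e^\gamma/3$ values. For each such value, apply (10) to
$$z_t=\rho\mu_th(x_t)\,\mathbb I[\rho\omega_t|h(x_t)|\le c].$$
There are at most $e^\gamma$ cells and three functions per cell. A union bound with $\delta'=\delta e^{-2\gamma}$ makes all these inequalities hold with probability at least $1-\delta$.

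For the realized $\rho$, (4) gives $M(\rho h)\le c$. Hence the indicator equals 1 whenever $\mu_t>0$. Furthermore, $\alpha\|\rho h\|^2\le c^2$ and $z_t^2\le c|z_t|$. Lemma 2 and (10) now give
$$\rho\sum_t\mu_t\big(h(x_t)(\eta_t-p_t)-2c|h(x_t)|V_t\big)\le\tfrac92\gamma+1+\ln(1/\delta)\le B,\tag{11}$$
where we used $\gamma\ge2$.

When $\mu_t>0$, the score $p_t$ is either $a$ or the preceding level. Thus $0\le a-p_t\le2\sqrt a/K$ and $V_t\le a+|\eta_t-a|$. Using $1/\rho\le2\lambda\hat N/c$ and $2c\le1/4$, we obtain
$$\sum_t\mu_t(\eta_t-a)h(x_t)\le\frac14\sum_t\mu_t|\eta_t-a||h(x_t)|+\Big(\frac{2\sqrt a}K+2ca+\frac{2B\lambda}c\Big)\hat N.$$
The coefficient of $\hat N$ is at most $2\sqrt a/K+4\sqrt{B\lambda a}+16B\lambda\le\varepsilon$. Finally, $\lambda>1/(2T)$ gives $\hat N\le N(h)+6/L$. This proves (6). ∎

## Appendix D: Proof of Lemma 4

Lemma 1 and $T/K^2\le\Gamma^2$ give $\kappa^2\sum_t\mu_t\le144B^2$. Hence
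$$\varepsilon\sum_t\mu_t\le Z.$$
We also have $Z\ge12$, and $Z/\varepsilon=144B^2/\kappa^2\ge4B\ge6$.

Write $e_t=\eta_t-a$ and $h_t=f^*(x_t)-v(a)$. By (5), $e_th_t\ge0$. Define
$$w_+=v(a+2\varepsilon)-v(a),\qquad w_-=v(a)-v(a-2\varepsilon),\qquad w=\max\{w_+,w_-\}.$$
Then $2\varepsilon/L\le w\le\Delta$.

*Step 1: Errors weighted by distance.* For $h=f^*-v(a)$, inequality (6) reads
$$\sum_t\mu_t\big(\tfrac34|e_t|-\varepsilon\big)|h_t|\le6\varepsilon/L\le3w.$$
If $|e_t|<2\varepsilon$, then $|h_t|\le w$, so these trials contribute at least $-Zw$. On the other trials, $\frac34|e_t|-\varepsilon\ge|e_t|/4$. Therefore
$$\sum_{t:|e_t|\ge2\varepsilon}\mu_t|e_t||h_t|\le(4Z+12)w\le5Zw.\tag{12}$$

*Step 2: Total error.* Let $E_\pm=\sum_t\mu_t[\pm e_t]_+$. By (5), $e_t>2\varepsilon$ implies $|h_t|\ge w_+$, and $e_t<-2\varepsilon$ implies $|h_t|\ge w_-$. Applying (12) on the side whose width equals $w$ gives
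$$\min\{E_+,E_-\}\le2Z+5Z=7Z.$$
Inequality (6) for $h=\pm1$ gives $|E_+-E_-|\le2Z+(E_++E_-)/4$. Consequently,
$$\max\{E_+,E_-\}\le\tfrac43\big(2Z+\tfrac54\cdot7Z\big)\le15Z.\tag{13}$$

*Step 3: Errors that cross $\tau$.* We have $\ell_t(a,\tau)\le\chi|e_t|$. This is clear for $a\le\tau$. For $\eta_t<\tau<a$, it follows from $\tau-\eta_t\le(\tau/a)(a-\eta_t)$. Thus (13) proves the lemma when $\psi=1$.

If $\psi<1$, then $|\tau-a|>2\varepsilon$. Every trial with $\ell_t(a,\tau)>0$ then has $|e_t|>2\varepsilon$ and $|h_t|\ge|v(\tau)-v(a)|$. By (12),
$$\sum_t\mu_t\ell_t(a,\tau)\le\frac{5Z\chi w}{|v(\tau)-v(a)|}\le5Z\chi\psi.\qquad∎$$

## Appendix E: Proof of Theorem 1

Work on the event of Lemma 3, which does not depend on $\tau$.

*Step 1: Few levels have a large $\psi$.* Fix $\tau$ and a layer. Then $\kappa$ is fixed, and $\kappa K\ge6$. Index the other quantities by the level $j$. We claim that
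$$\sum_{j=0}^K\psi_j\le30\kappa K\ln(1+8LT).\tag{14}$$
This is immediate if $\kappa\ge1$, so assume $\kappa<1$. The intervals
$$I_j=\big(v(a_j-2\varepsilon_j),\,v(a_j+2\varepsilon_j)\big)$$
then lie in $[-6,6]$. Their lengths satisfy $\Delta_j\ge4\kappa^2/L\ge\sqrt\alpha$.

Suppose that $s\in I_j\cap I_{j'}$, and let $x=j/K<x'=j'/K$. By (5), $u(s)$ is within $2\varepsilon_j$ of $a_j$ and within $2\varepsilon_{j'}$ of $a_{j'}$. Hence
$$x'^2-x^2\le2\kappa(x+x'+2\kappa).$$
If $x+x'\ge2\kappa$, this gives $x'-x\le4\kappa$. Otherwise the same bound is trivial. Each point therefore lies in at most $4\kappa K+1\le5\kappa K$ intervals.

On $I_j$, we have $|s-v(\tau)|\le\Delta_j+|v(a_j)-v(\tau)|$. It follows that
$$\int_{I_j}\frac{ds}{\sqrt\alpha+|s-v(\tau)|}\ge\frac{\Delta_j}{2\Delta_j+|v(a_j)-v(\tau)|}\ge\frac{\psi_j}3.$$
The integral of the same function over $[-6,6]$ is at most $2\ln(1+8LT)$. Summing over $j$ proves (14).

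*Step 2: Summation over cells.* We have $\sqrt{a_j}\,\chi_j\le\sqrt\tau$. Splitting at $j=\sqrt\tau K$ also gives $\sum_j\chi_j\le2\sqrt\tau K+2$. By Lemma 4 and (14), the cells of one layer contribute at most
$$4320B^2\Big(\frac{\sqrt\tau}\kappa\sum_j\psi_j+\sum_j\chi_j\Big)=O\big(\Gamma^2\ln(2LT)(\sqrt\tau K+1)\big).$$

Let $q_{t,j}$ be the share of level $j$ at trial $t$, and put
$$Y(\tau)=\sum_t\sum_jq_{t,j}\,\ell_t(a_j,\tau).$$
If some layer of level $j$ has $\omega_t=1$, the term $(t,j)$ is counted in full by that cell. By Lemma 1 and $\ell_t(a_j,\tau)\le\chi_j$, the other terms sum to at most $2\gamma\sum_j\chi_j$. Adding the $m+1$ layers gives
$$Y(\tau)=O\big(\Lambda\Gamma^2(\sqrt\tau K+1)\big).\tag{15}$$

*Step 3: From levels to issued scores.* Let $\tau'=\min\{1,(\sqrt\tau+1/K)^2\}$. If $p_t\ge\tau$, every level with a positive share is at least $\tau$. If $p_t\le\tau$, every such level is at most $\tau'$. Since the shares sum to 1 and $[\eta_t-\tau]_+\le[\eta_t-\tau']_++\tau'-\tau$,
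$$R(\tau)\le Y(\tau)+Y(\tau')+T(\tau'-\tau).$$
The last term is at most $2\Gamma\sqrt{\tau T}+\Gamma^2$. Now (7) follows from (15), $\sqrt{\tau'}K\le\sqrt\tau K+1$, and $K\le\sqrt T/\Gamma+1$. ∎

## Appendix F: Proof of Theorem 2

*Step 1: Label fluctuations.* Let $\xi_t\in[-1,1]$ be determined before $y_t$, and let $s\in(0,1]$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_te^{s\xi_t(y_t-\eta_t)}\le e^{s^2\eta_t}$.

Put $J=\ln|\mathcal C|+2\Gamma$. With probability at least $1-\delta$,
$$\Big|\sum_t\xi_t(y_t-\eta_t)\Big|\le s\sum_t\eta_t+J/s\tag{16}$$
holds for all $s\in\{1,1/2,\dots,2^{-m}\}$ and all sequences $\xi_t=\mathbb I[x_t\in C]$ with $C\in\mathcal C$, or $\xi_t=\mathbb I[p_t\ge a_j]$. Indeed, there are $2(|\mathcal C|+K+1)(m+1)\le\delta e^J$ one-sided events, and each fails with probability at most $e^{-J}$. Assume both (7) and (16).

*Step 2: A fixed rank.* If $nT_+\le D^2T$, then (8) follows from $F_f(n)\le T_+$. So assume $nT_+>D^2T$. In particular $T_+>D^2$, which gives $J\le T_+$ and $\Gamma\le\sqrt{T_+}$ when $C_2\ge2$.

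Taking $\xi_t=1$ and $s=1/2$ in (16) gives $\sum_t\eta_t\le2T_++4J\le6T_+$. Next take the largest admissible $s\le\sqrt{J/T_+}$. Every sum on the left of (16) is then at most $8\sqrt{JT_+}$.

Let $a$ be the issued score at rank $n$, and put $P=\sum_t[\eta_t-a]_+$. The sum of $\eta_t-a$ over any set of trials is at most $P$. Over each of the sets $\{p_t>a\}$ and $\{p_t\ge a\}$, it is at least $P-R(a)$. By linear interpolation,
$$F_f(n)-an\le P+8\sqrt{JT_+},\qquad F_p(n)-an\ge P-R(a)-8\sqrt{JT_+}.\tag{17}$$
For sufficiently large $C_2$, (7) and (17) imply
$$F_f(n)-F_p(n)\le R(a)+16\sqrt{JT_+}\le D\big(\sqrt{aT}+\sqrt{T_+}\big).\tag{18}$$

Since $P\ge0$ and $F_p(n)\le T_+$, the second inequality in (17) also gives $an\le2T_++D\sqrt{aT}$. Solving for $\sqrt a$,
$$\sqrt a\le\sqrt{2T_+/n}+D\sqrt T/n\le3\sqrt{T_+/n}.$$
Substituting this into (18) proves (8).

*Step 3: Integration.* Each positive trial contributes to $\int_0^TF_p$ the number of trials with a lower score, plus half the size of its tie group. Hence
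$$\int_0^TF_p(n)\,dn=T_+T_-\,\mathrm{AUC}(p)+T_+^2/2,$$
and the same holds for $f$. Integrating (8) bounds the difference of the AUCs by $8DT/(T_-\sqrt{T_+})$. Since $T\le2T_-$, this gives (9). ∎

## Appendix G: Proof of Proposition 1

Repeat one instance, and let $\eta_t$ be constantly $\tau+\nu$ or constantly $\tau-\nu$, where $\nu=\frac14\sqrt{\tau/T}\le\tau/4$. The Kullback–Leibler divergence between the two label sequences is at most
$$\frac{4T\nu^2}{(\tau-\nu)(1-\tau+\nu)}\le\frac23.$$
By Pinsker's inequality, their total variation distance is below $0.6$. Thus $\Pr_+(p_t\le\tau)+\Pr_-(p_t\ge\tau)\ge0.4$ for every $t$. The two expected regrets sum to at least $0.4\nu T=\sqrt{\tau T}/10$, so one of them is at least $\sqrt{\tau T}/20$. ∎

## Appendix H: Proofs of Corollaries 1 and 2

*Corollary 1:* Write $\eta(x)=u(\langle w^*,x\rangle)$. Use the kernel $k(x,x')=\langle x,x'\rangle/(d4^b)$ and set
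$$L=d\cdot d!\cdot2^{(b+1)(d+1)}.$$
If $\eta$ is constant, Assumption 1 holds with $f^*=0$. Otherwise, consider the system
$$\langle w,x-x'\rangle\ge1\qquad\text{for all }x,x'\in\mathcal X\text{ with }\eta(x)>\eta(x').$$
Since $\mathcal X$ is finite, a multiple of $w^*$ solves it. Its coefficients are integers of magnitude at most $2^{b+1}$. Cramer's rule, applied to the equations of a minimal face, gives a solution with $\|w\|_\infty\le d!\,2^{(b+1)d}$.

Let $f^*(x)=\langle w,x\rangle/(\|w\|\sqr d\,2^b)$, which has norm at most 1. Whenever $\eta(x)>\eta(x')$, we have $f^*(x)-f^*(x')\ge1/L$. Thus $\eta$ is a nondecreasing function of $f^*$. Interpolating this function linearly, and extending it by constants, gives an $L$-Lipschitz link. Hence Assumption 1 holds, with $\ln(2LT)=O(d\beta)$.

By (3), we may take $\Gamma=O(d^2\beta)$. Let $\mathcal C$ consist of the intersections of $\mathcal X$ with closed halfspaces. Sauer's lemma gives $|\mathcal C|\le(|\mathcal X|+1)^{d+1}$, so $\ln|\mathcal C|=O(d^2b)$. The claims follow from Theorems 1 and 2, whose events hold together with probability at least $1-2\delta$. ∎

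*Corollary 2:* Integrating (1) and applying (7) shows that, with probability at least $1-\delta$,
$$\sum_t(p_t-\eta_t)^2=2\int_0^1R(\tau)\,d\tau\le E:=2C_1\Lambda(\Gamma\sqrt T+\Gamma^2).$$

We use the following net theorem [3]. For a family of VC dimension at most $d$, a sample of $n=O((d\ln(1/\zeta)+\ln(2/\delta))/\zeta)$ independent points meets every member of measure greater than $\zeta$, with probability at least $1-\delta$.

Choose $n$ disjoint pairs of trials uniformly at random, independently of the data. Take $T$ large enough that $2nE/(\zeta^2T)\le\delta$; a polynomial value suffices. With probability at least $1-2\delta$, every chosen trial has $|p_t-\eta_t|\le\zeta$.

For each chosen pair, in either order, impose $\langle w,x_s-x_t\rangle\ge1$ whenever $p_s-p_t>2\zeta$. Each such pair has $\eta_s>\eta_t$, so this linear program is feasible, and it can be solved in polynomial time. Any solution correctly orders every chosen pair with $|\eta_s-\eta_t|>4\zeta$.

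The sets
$$\mathcal E_w=\big\{(x,x'):|\eta(x)-\eta(x')|>4\zeta,\ (\eta(x)-\eta(x'))\langle w,x-x'\rangle\le0\big\}$$
form a family of VC dimension at most $d$. The chosen pairs are i.i.d., and none lies in $\mathcal E_w$ for the computed $w$. Outside a further event of probability $\delta$, we therefore have $\Pr(\mathcal E_w)\le\zeta$.

Finally, the population AUC of a scorer $f$ equals
$$\frac12+\frac{\mathbb E\big[(\eta(x)-\eta(x'))\operatorname{sgn}(f(x)-f(x'))\big]}{4\pi(1-\pi)}$$
for independent $x,x'$. It is maximized by $f=\eta$. The deficit of $\langle w,\cdot\rangle$ is at most $(4\zeta+\Pr(\mathcal E_w))/(2\pi(1-\pi))$, as required. ∎
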